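# A Short Proof of Polynomial Solvability for Robust Inventory Management with Nonpositive Initial Inventory

Claude

*Autonomous unpublished manuscript*

This note revisits the robust facility location formulation of Solyalı, Cordeau, and Laporte (2016) for single-item inventory management with fixed order costs, backlogging, and one budget of demand uncertainty. For nonnegative costs and demands and a zero or negative initial inventory, they showed that a $T$-period instance can be solved through at most $T(T+1)+1$ linear programs, and that a shortest path version can be solved in $O(T^4)$ time. Their argument draws on two reformulations from deterministic lot sizing. We derive both results, with the same bounds, from one elementary inequality and use no result from lot-sizing theory. The inequality also shows that the two formulations have the same optimal value.

*Keywords*: robust optimization; lot sizing; facility location; linear programming relaxation

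## 1. Introduction

Fixed order costs make robust inventory models difficult because they introduce binary variables. Bertsimas and Thiele (2006), for instance, obtain a mixed integer program when they apply the budget of uncertainty of Bertsimas and Sim (2004) to the inventory balance equations. Solyalı et al. (2016) instead assign each period's demand to an order period, as in facility location. When the initial inventory is nonpositive, this moves the uncertainty to the objective function, and their formulation, called NR-0, can be solved in polynomial time.

The deterministic problem behind NR-0 is uncapacitated lot sizing with backlogging (ULSB). Zangwill (1969) solved it by extending the recursion of Wagner and Whitin (1958). Krarup and Bilde (1977) proved that the linear programming (LP) relaxation of the facility location formulation is exact without backlogging. Pochet and Wolsey (1988) established exactness of both the facility location and the shortest path relaxations with backlogging. Levi et al. (2006) later treated the facility location formulation by a primal-dual algorithm.

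Related results are known in location theory. Kolen (1983) and Hoffman et al. (1985) approach location on trees through covering problems and totally balanced matrices. Hassin and Tamir (1991) give dynamic programs on a line with monotone service costs. The work closest to ours is that of Bárány et al. (1986) on packing rooted subtrees, which Cornuéjols et al. (1990) relate to lot sizing and location. There, assignment variables are constrained to decrease away from each root, and dynamic programming values supply a dual solution.

In this note we give a self-contained proof of the two theorems of Solyalı et al. (2016), for nonnegative data and nonpositive initial inventory. The contributions are as follows:

- We replace the exactness theorem for the facility location relaxation, and the separate analysis of the shortest path formulation, by one inequality (Proposition 1). Its proof needs only the triangle inequality and the greedy solution of a continuous knapsack problem.
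- We prove that the LP problems that arise are exact. Their costs need not be ULSB costs, so the classical theorem does not cover them as stated (§3.2).
- We show that NR-0 and its shortest path version have the same optimal value, so the $O(T^4)$ bound holds for both.

Several ingredients are borrowed. The enumeration of a threshold is due to Bertsimas and Sim (2003), and we use it as Solyalı et al. do. The recursion is essentially Zangwill's. Monotone assignments and prices taken from a recursion come from the subtree packing literature, and slicing a fractional solution into level sets is a standard rounding device (see Bertsimas et al. 1999). The shortcut is that the greedy assignment is *automatically* monotone. Its level sets can then be compared directly with the recursion, and no dual feasible solution has to be constructed.

We define the formulations in §2 and review the existing argument in §3. The new proof is in §4, and §5 concludes.

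## 2. Problem Description: The Two Robust Formulations

There are $T$ periods. An order in period $t$ costs $f_t$ plus $c_t$ per unit. A unit held at the end of period $l$ costs $h_l$, and a unit backlogged costs $p_l$. The demand of period $k$ has nominal value $\bar d_k$ and maximum deviation $\hat d_k$. The budget of uncertainty is $\Gamma$, which need not be an integer. All these data are nonnegative rationals. The initial inventory is $I_1=0$; Remark 1 reduces $I_1<0$ to this case. Bounds of the form $O(\cdot)$ count arithmetic operations and comparisons.

We add a period $n=T+1$ with $f_n=c_n=\bar d_n=\hat d_n=0$, and let $N=\{1,\dots,n\}$. Demand assigned to period $n$ is left unmet. The unit cost of serving period $k$ from period $t$ is

$$
g_{tk}=c_t+\delta(t,k),\qquad
\delta(t,k)=\begin{cases}\sum_{l=t}^{k-1}h_l, & t\le k,\\[2pt] \sum_{l=k}^{t-1}p_l, & t>k.\end{cases}
$$

Thus $\delta$ is the shortest path distance on a line with forward arc lengths $h_l$ and backward arc lengths $p_l$. In particular,

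$$
\delta(s,k)\le\delta(s,j)+\delta(j,k),\quad\text{with equality if } j \text{ lies between } s \text{ and } k. \tag{1}
$$

Throughout, "between" includes the endpoints, and unrestricted sums run over $N$.

Let $v_t$ indicate an order in period $t$, and let $w_{tk}$ be the share of the demand of period $k$ served from $t$. Define

$$
X=\Big\{(v,w):\ \sum_t w_{tk}=1\ \ (k\in N),\quad 0\le w_{tk}\le v_t\le 1\ \ (t,k\in N)\Big\},
$$

and write $x_k=\sum_t g_{tk}w_{tk}$. The first formulation is

$$
\begin{aligned}
\text{(NR-0)}\qquad \min\ \ &\Gamma\theta+\sum_t f_tv_t+\sum_k(\bar d_kx_k+\alpha_k)\\
\text{s.t.}\ \ &\theta+\alpha_k\ge \hat d_kx_k,\quad \alpha_k\ge0,\qquad k\in N,\\
&\theta\ge 0,\qquad (v,w)\in X\text{ binary}.
\end{aligned}
$$

This is model (58)–(62) of Solyalı et al. (2016), except for the variables $v_n$ and $w_{tn}$, which can be fixed at no cost by taking $v_n=w_{nn}=1$. The terms $\Gamma\theta+\sum_k\alpha_k$ are their dual representation of the worst-case cost of the demand deviations.

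The second formulation, SPR, minimizes the same objective over the assignments given by paths from node $1$ to node $T+1$ in a network with three kinds of arcs:

- For $i\le t\le T$, arc $(i,t'')$ serves periods $i,\dots,t-1$ from $t$.
- For $t\le j\le T$, arc $(t'',j+1)$ serves periods $t,\dots,j$ from $t$ and forces $v_t=1$.
- For $i\le T$, arc $(i,T+1)$ leaves periods $i,\dots,T$ unmet.

We describe these assignments without the network. A *block plan* is a partition of $N$ into intervals, each served entirely from one order period inside it, with no other orders placed. It is a binary point of $X$. A path becomes a block plan when we append $n$ to its unmet interval, or add the block $\{n\}$ if it has none. Conversely, deleting $n$ from a block plan gives a path. Neither operation changes the cost, and unused orders never help because $f\ge0$. Hence SPR is NR-0 restricted to block plans.

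**Remark 1.** The objective is nondecreasing in each $x_k$. For binary $v$, it is therefore optimal to serve each period entirely from a cheapest open order, and allowing fractional $w$ does not change the optimal value. A negative initial inventory is a known demand $-I_1$ whose unit cost from period $t$ is $g_{t1}$, up to a constant independent of $t$. It is best served from the same order as period 1, so we add $-I_1$ to $\bar d_1$ and set $I_1=0$.

## 3. Polynomial Solvability: Summary of the Existing Argument

We first prove the step that we share with Solyalı et al. (2016), and then describe the steps that we replace.

### 3.1. Fixing the Threshold

Write $a^+=\max\{a,0\}$. The best choice of $\alpha_k$ is $(\hat d_kx_k-\theta)^+$. A binary solution serves each period from exactly one order, so its objective value becomes $\Gamma\theta+K_\theta(v,w)$, where

$$
K_\theta(v,w)=\sum_t f_tv_t+\sum_t\sum_k C_{tk}w_{tk},\qquad C_{tk}=\bar d_kg_{tk}+(\hat d_kg_{tk}-\theta)^+. \tag{2}
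$$

For fixed $(v,w)$, this value is continuous and piecewise linear in $\theta\ge0$. Its breakpoints lie in

$$
\Theta=\{0\}\cup\{\hat d_kg_{tk}: t\in N,\ 1\le k\le T\},\qquad |\Theta|\le T(T+1)+1,
$$

and its final slope is $\Gamma\ge0$. Its minimum is thus attained in $\Theta$. Consequently, the optimal values of NR-0 and SPR are both of the form

$$
\min_{\theta\in\Theta}\Big\{\Gamma\theta+\min_{(v,w)}K_\theta(v,w)\Big\}, \tag{3}
$$

where the inner minimum is over the binary points of $X$ for NR-0 and over block plans for SPR. We denote by LP($\theta$) the problem of minimizing $K_\theta$ over all of $X$.

### 3.2. The Appeal to Deterministic Lot Sizing

To obtain their first theorem, Solyalı et al. solve LP($\theta$) for each $\theta\in\Theta$ and cite the exactness of the facility location relaxation of the ULSB. To obtain the second, they take the shortest path reformulation of the ULSB and repeat the dualization and the elimination of $\alpha$ in its arc variables.

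The first citation needs a supplement, because exactness depends on the costs and $X$ is not an integral polytope. For example, take $T=3$ and $f_1=f_2=f_3=1$, and let each period $k\le3$ cost $1$ when served from $k$ or left unmet, and $0$ otherwise. Every binary solution costs at least $2$, whereas $v_1=v_2=v_3=1/2$ achieves $3/2$.

Moreover, the costs (2) need not be ULSB costs. For costs of the form $d_kg_{tk}$, the vectors $(C_{1k}-C_{2k},\,C_{2k}-C_{3k})$ with $k\ge3$ are all multiples of one vector. With $T=4$, $c_t=0$, $h_t=\bar d_t=\hat d_t=1$, and $\theta=2$, the costs (2) give $(1,1)$ for $k=3$ and $(2,1)$ for $k=4$.

The conclusion of Solyalı et al. is nevertheless correct, as we now show.

## 4. A New Proof

Fix $\theta\ge0$. We use only one property of (2): for each $k$, the cost $C_{tk}$ is a nondecreasing function of $g_{tk}$.

Let $F_j$ be the least cost of partitioning $\{1,\dots,j\}$ into intervals, each served from an order period inside it. Conditioning on the last interval gives $F_0=0$ and

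$$
F_j=\min_{1\le i\le t\le j}\Big\{F_{i-1}+f_t+\sum_{k=i}^{j}C_{tk}\Big\},\qquad j\in N. \tag{4}
$$

Thus $F_n$ is the minimum of $K_\theta$ over block plans. We show that no point of $X$ does better.

**Proposition 1.** *Every $(v,w)\in X$ satisfies $K_\theta(v,w)\ge F_n$.*

**Proof.** Give period $k$ the price $y_k=F_k-F_{k-1}$. Then $\sum_ky_k=F_n$, and by (4),

$$
\sum_{k\in B}(y_k-C_{tk})\le f_t\qquad\text{whenever } B \text{ is an interval containing } t. \tag{5}
$$

Since $f_t\ge0$, this also holds when $B$ is empty.

Let each period $k$ rank the order periods $t$ by increasing $g_{tk}$, breaking ties by index. Let $m_{tk}$ be the sum of $v_s$ over the periods $s$ that $k$ ranks ahead of $t$. For fixed $v$, choosing $(w_{tk})_{t\in N}$ is a continuous knapsack problem, and $C_{tk}$ is nondecreasing along the ranking. Filling the demand in order of rank is therefore optimal, so we may assume that

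$$
w_{tk}=\min\{v_t,\ (1-m_{tk})^+\}. \tag{6}
$$

Suppose that $j$ lies between $t$ and $k$. By (1),

$$
g_{sk}\le g_{sj}+\delta(j,k)\ \text{ for all } s,\qquad g_{tk}=g_{tj}+\delta(j,k).
$$

Hence every $s$ that $j$ ranks ahead of $t$ is also ranked ahead of $t$ by $k$. It follows that $m_{tj}\le m_{tk}$, and so $w_{tj}\ge w_{tk}$ by (6).

Every level set $B=\{k:w_{tk}>\lambda\}$ is therefore empty or an interval containing $t$. Apply (5) to this set and integrate over $0\le\lambda<v_t$. Period $k$ belongs to the set exactly when $\lambda<w_{tk}$, so

$$
\sum_k (y_k-C_{tk})\,w_{tk}\le f_tv_t .
$$

Summing over $t$ and using $\sum_tw_{tk}=1$ gives $F_n=\sum_ky_k\le K_\theta(v,w)$. □

Block plans are binary points of $X$, so Proposition 1 yields

$$
\min_{X}K_\theta\ =\ \min_{\text{binary points of }X}K_\theta\ =\ \min_{\text{block plans}}K_\theta\ =\ F_n. \tag{7}
$$

Both theorems follow from (3) and (7).

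**Theorem 1.** *Let the data be as in §2, with $I_1\le0$. For every $\theta\ge0$, LP($\theta$) has a binary optimal solution. The problems LP($\theta$), $\theta\in\Theta$, of which there are at most $T(T+1)+1$, solve NR-0 in polynomial time.*

**Proof.** The first claim is contained in (7). By (3) and (7), the optimal value of NR-0 is the minimum over $\theta\in\Theta$ of $\Gamma\theta$ plus the optimal value of LP($\theta$). Each of these problems has $O(T^2)$ variables and constraints, with coefficients of polynomial size. One run of (4) at the best $\theta$ returns a binary optimal solution. □

**Theorem 2.** *Let the data be as in §2, with $I_1\le0$. Then SPR and NR-0 have the same optimal value, and a solution optimal for both can be found in $O(T^4)$ time.*

**Proof.** By (3) and (7), both optimal values equal the minimum of $\Gamma\theta+F_n$ over $\theta\in\Theta$, and a block plan attains it. For a given $\theta$, split (4) at the order period:

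$$
E_t=\min_{1\le i\le t}\Big\{F_{i-1}+\sum_{k=i}^{t-1}C_{tk}\Big\},\qquad
F_j=\min_{1\le t\le j}\Big\{E_t+f_t+\sum_{k=t}^{j}C_{tk}\Big\}.
$$

The matrix $C$ and the prefix sums of its rows take $O(T^2)$ time to compute. After that, each of $E_1,F_1,\dots,E_n,F_n$, in this order, takes $O(T)$ time, and the stored minimizers give the plan. There are $O(T^2)$ values of $\theta$. □

**Remark 2.** The proof of Proposition 1 applies to any costs $C_{tk}=\varphi_k(g_{tk})$ with nondecreasing functions $\varphi_k$. Taking $\varphi_k(g)=d_kg$ with $d_k\ge0$ recovers the classical exactness of the facility location relaxation of the ULSB with nonnegative costs. The theorem cited in the original proof is thus a special case of the argument above.

## 5. Conclusions

We have reproved the polynomial solvability of the formulations of Solyalı et al. (2016) for nonnegative data and nonpositive initial inventory, with the same bounds. Once the threshold is fixed, a greedily assigned fractional order splits into intervals around its own period, and recursion (4) bounds the cost of each interval from below. This one observation gives the exactness of the LP problems, the optimality of block plans, and the correctness of the $O(T^4)$ algorithm. A positive initial inventory adds a constraint linking the periods. That case lies outside the original theorems, and we make no claim about it.
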